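# Limits to Decentralization in Network Formation by Self-interested Agents: A Square-Root Law for the Connections Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who wants self-interested agents to form a given topology needs to know whether any choice of costs and benefits can produce it. We study this question in the model of Dhamal and Narahari, which adds intermediation rents and sequential entry to the connections model of Jackson and Wolinsky. The parameters stay fixed as the number $n$ of nodes grows, and benefits decrease strictly to zero with distance. Our necessary conditions hold at every link cost in the connections model, and at every rent when the link cost is below the direct benefit.

In these settings, every connected pairwise stable network has bounded diameter, a constant fraction of its pairs within distance three, and a node of degree $\Omega(\sqrt n)$. If it has $O(n)$ links, then $O(\sqrt n)$ nodes hold a constant fraction of them. Hence large grids, hypercubes, bounded-degree expanders, and connected power-law networks with exponent above two cannot be formed. The degree bound is optimal up to a constant whenever the complete network is not forced. Finally, without rents and for an open set of costs and (non-geometric) benefits, superlinear entry fees grow optimally decentralized sparse networks from a single node.

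## 1 Introduction

Members of a social or organizational network benefit from their contacts and from the contacts of those contacts, but pay only for their own links. A planner may care about the shape of the network that results. Dhamal and Narahari [8] therefore posed an inverse problem: given a topology, find conditions under which self-interested nodes form it. They gave sufficient conditions for stars, complete graphs, bipartite Turán graphs, and $k$-stars. A *$k$-star* is a clique of $k$ centers among which the remaining nodes are divided evenly as leaves.

We ask which topologies admit any such conditions. Let $u_i(g)$ be the utility of node $i$ in network $g$. We use two standard notions.

**Definition 1** [14]. A network is *pairwise stable* if no node gains strictly by deleting one of its links, and no missing link would benefit one of its ends strictly without harming the other.

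**Definition 2** [14]. A network is *efficient* if no network on the same nodes has a larger sum of utilities.

We write *stable* for pairwise stable.

### 1.1 Motivation

Each family treated in [8] has a node adjacent to a constant fraction of the population. A planner will often want to avoid this, since such a node is a bottleneck. Grids, hypercubes and expanders are designed to spread the load, and decentralization is also the stated purpose of the $k$-star in [8]. So we would like to know how far decentralization can go.

There is a descriptive reason as well. Observed networks are often modeled as sparse graphs with power-law degrees. It is natural to ask whether the standard model of strategic linking can produce them.

Checking topologies one at a time cannot settle these questions. We need properties shared by all stable networks. Such properties constrain the planner regardless of the entry fee, the starting network, and the order of moves.

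### 1.2 Relevant Work

In the connections model of Jackson and Wolinsky [14], a node at distance $r$ is worth $\delta^r$ and a link costs each end $c$. They show that only the complete network is stable for $c<\delta-\delta^2$, that the star is stable for $\delta-\delta^2<c<\delta$, and that stable networks have no leaves for $c>\delta$. Baumann and Stiller [3] analyze stable networks and their welfare in an intermediate range of costs below $\delta$. For low costs it is well known that stable networks have bounded diameter, because distant nodes would link (see [13, Chapter 6]). We know of no earlier bound for arbitrary costs.

Dhamal and Narahari [8, 9] add sequential entry, an entry fee, and rents for the essential nodes of Goyal and Vega-Redondo [11]. They suggest studying approximate topologies and formation with high probability.

More is known when links need no consent. Hojman and Szeidl [12] obtain stars, and Arieli et al. [2] obtain core-periphery networks under walk-based utilities. For unilateral links with linear distance costs, Demaine et al. [7] show that at a fixed link price every node reaches a constant fraction of the network in two steps. This is the closest precursor of our Theorem 2. The statement fails under mutual consent, as a $k$-star with many centers shows. Corbo and Parkes [6] bound the diameter in the bilateral game with linear distance costs. There the saving from a shortcut grows with its length, which need not happen when benefits decay.

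Sadler and Golub [17] characterize stable networks under ordinal assumptions on linking incentives. Lichter, Griffin and Friesz [16] support prescribed degree sequences with payoffs tailored to each agent. Bilò et al. [4] observe power laws in simulations where the price of a link depends on the distance it spans.

We borrow Landau's argument that every tournament has a king [15] and a standard way of counting in sparse graphs [5]. The network in Theorem 3 is a truncation of the affine-plane construction that Albers et al. [1] use in the unilateral game.

### 1.3 Contributions of the Paper

The first two results below hold for all fixed *admissible* parameters (Definition 3). These include the whole connections model, and all parameters of our model for which growth from a single node can start.

- Connected stable networks have bounded diameter (Theorem 1). The new case is that of high link costs.
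- They obey a square-root law. Some node has degree $\Omega(\sqrt n)$, and in a network with $O(n)$ links, $O(\sqrt n)$ nodes hold a constant fraction of the links (Theorem 2). This excludes many standard topologies (Corollary 1).
- The bounds are attained up to constants at every cost $c\ge b_1-b_3$, where $b_r$ is the benefit at distance $r$ (Theorem 3). On a smaller open set of costs and benefits, without rents, they are attained by growth from a single node (Theorem 4).
- In the connections model, at every cost, large connected stable networks achieve a constant fraction of the efficient welfare (Theorem 5).

## 2 A Recursive Model of Network Formation

We follow [8]. The network starts from one node. Whenever it is stable, a newcomer may propose a link to one incumbent, paying a one-time fee $\varphi(d)\ge0$ that increases with the incumbent's degree $d$. The incumbent accepts unless its utility would fall. The newcomer picks its best available option and enters if that gives positive utility net of the fee. Nodes then add or delete single links by myopic best responses until the network is stable again.

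The calculations in [8] use a linear $\varphi$. The fee plays no part in stability, and we need it only in Theorem 4.

### 2.1 Utility Model

Throughout, $b_1>b_2>\cdots>0$, $b_r\to0$, $b_\infty=0$, $c>0$, and $0\le\gamma<1$. None of these depends on $n$.

| Symbol | Meaning |
|---|---|
| $n,\ m$ | numbers of nodes and links |
| $d_i,\ \Delta$ | degree of node $i$, maximum degree |
| $l(i,w)$ | distance between $i$ and $w$ |
| $b_r$ | benefit from a node at distance $r$ |
| $c$ | cost of a link to each end |
| $E(y,z)$ | essential nodes of a connected pair: the other nodes lying on every $y$–$z$ path |
| $\gamma$ | fraction of a benefit paid as rent to essential nodes |
| $\kappa$ | core number: the least integer such that every subgraph has a node of degree at most $\kappa$ |

The utility of node $i$ is

$$
u_i(g)=\sum_{w\ne i}b_{l(i,w)}-c\,d_i-\gamma\sum_{w:\,E(i,w)\neq\emptyset}b_{l(i,w)}+\sum_{\{y,z\}:\,i\in E(y,z)}\frac{2\gamma\, b_{l(y,z)}}{|E(y,z)|}. \tag{1}
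$$

The connections model is the case $\gamma=0$, $b_r=\delta^r$. Each component of a stable network is itself stable, so we study connected networks.

**Definition 3.** The parameters are *admissible* if at least one of the following holds.

- **(A)** $c<b_1+(1-\gamma)\sum_{r\ge2}b_r$, where the sum may be infinite.
- **(B)** $\gamma=0$, and $b_{r+1}/b_r$ is nonincreasing in $r$.

A second node enters only if $c<b_1$, so (A) holds whenever growth from a single node starts. Condition (B) holds in the connections model for all $\delta$ and $c$.

### 2.2 Notion of Domination

In a connected network, define

$$
\Gamma(i,j)=\sum_{w:\ l(i,w)\ge l(j,w)+2}\bigl(b_{l(j,w)+1}-b_{l(i,w)}\bigr).
$$

This is the benefit that a link to $j$ would bring $i$, before costs and rents. We say that $i$ *dominates* $j$ if $(1-\gamma)\Gamma(i,j)\le c$. The sum is empty when $i$ and $j$ are equal or adjacent, so every node dominates itself and its neighbors.

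**Lemma 1.** *If $g$ is connected and $i,j$ are distinct and nonadjacent, then*

$$
u_i(g+ij)-u_i(g)\ \ge\ (1-\gamma)\Gamma(i,j)+\gamma\bigl(b_1-b_{l(i,j)}\bigr)-c. \tag{2}
$$

*Consequently, of any two nodes in a connected stable network, at least one dominates the other.*

*Proof.* Adding a link cannot increase a distance or enlarge a set $E(y,z)$. Whether $i\in E(y,z)$ depends only on the network with node $i$ removed, which does not change. So the last term of (1) does not decrease.

Node $j$ now yields $b_1-c$ in place of at most $b_{l(i,j)}$. Any other node $w\neq i$ moves to distance $\min\{l(i,w),l(j,w)+1\}$ from $i$. The fraction of its benefit that $i$ keeps was at least $1-\gamma$ and does not decrease. Adding these changes gives (2).

If neither of two nodes dominated the other, they would be nonadjacent, and by (2) both would gain strictly from linking. ∎

## 3 Necessary Conditions for Formation of a Topology

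**Theorem 1.** *For admissible parameters there is a constant $D$ such that every connected stable network has diameter at most $D$. In the connections model with $\delta$ fixed, one can take $D=O(c\log c)$ as $c\to\infty$.*

**Theorem 2.** *For admissible parameters there is $\varepsilon>0$ such that every connected stable network with $n\ge2$ nodes has the following properties.*

*(i) At least $\varepsilon n^2$ ordered pairs of nodes are within distance three.*

*(ii) There is a set $Z$ of at most $\min\{\Delta,\sqrt{2m}\}$ nodes such that at least $\varepsilon n$ nodes lie in $Z$ or have a neighbor in $Z$. In particular, $\Delta(\Delta+1)\ge\varepsilon n$.*

*(iii) The $\kappa$ largest degrees sum to at least $\varepsilon n^2/m$. In particular, $\kappa\Delta=\Omega(n)$ when $m=O(n)$.*

A $k$-star with $k\ge2$ has core number $k-1$, and its centers touch every link. Part (iii) says that all sparse stable networks are concentrated in a similar way: $\kappa$ nodes touch a constant fraction of the links.

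### 3.1 Bounded Diameter

Two distant nodes will link if each offers the other more than $c$ from its own vicinity. When $c$ is large, we must deduce this from the fact that existing links are kept. The difficulty is that a link might be kept only for the sake of very many remote nodes. We show that every node has a neighbor for which remote nodes cannot matter much.

In Lemmas 2 and 3, assume (B) and $c\ge b_1$, and let $g$ be connected and stable with at least two nodes. Put

$$
\delta=\frac{b_2}{b_1},\qquad \beta=\frac{2c}{(1-\delta)b_2}>1 .
$$

Since the ratios $b_{r+1}/b_r$ do not increase,

$$
b_{r+1}\le\delta b_r\quad(r\ge1),\qquad \frac{b_{s+t+1}}{b_{s+1}}\le\frac{b_{t+2}}{b_2}\quad(s\ge1,\ t\ge0). \tag{3}
$$

**Lemma 2.** *Every nonempty set $Y$ of nodes contains a node $y^*$ such that, for all $y\in Y$,*

$$
\sum_{w:\ l(y^*,w)\ge l(y,w)+3} b_{l(y,w)+2}\ \le\ \beta b_2 .
$$

*Proof.* Let $y^*\in Y$ dominate the largest number of nodes of $Y$, and fix $y\in Y$. There is $z\in Y$ such that $y^*$ dominates $z$ and $z$ dominates $y$. Otherwise, by Lemma 1, $y$ would dominate every node of $Y$ that $y^*$ dominates. It would also dominate itself, while $y^*$ would not dominate $y$. This contradicts the choice of $y^*$.

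Take $w$ in the sum and put $t=l(y,w)$.

- If $l(z,w)\ge t+2$, then $w$ contributes at least $b_{t+1}-b_{t+2}$ to $\Gamma(z,y)$.
- If $l(z,w)\le t+1$, then $w$ contributes at least $b_{t+2}-b_{t+3}$ to $\Gamma(y^*,z)$.

By (3), either contribution is at least $(1-\delta)b_{t+2}$. As $\Gamma(z,y)+\Gamma(y^*,z)\le2c$, the sum is at most $2c/(1-\delta)=\beta b_2$. ∎

For a node $j$, let $S_r(j)$ be the set of nodes at distance $r$ from it, and put

$$
M_s(j)=\sum_{r=0}^{s-1}b_{r+1}\,|S_r(j)| .
$$

This is what an outsider linking to $j$ would receive from the nodes at distance less than $s$ from $j$.

**Lemma 3.** *Let $L=2+\lceil\beta\ln(2c/b_2)\rceil$. Then $M_L(j)\ge c+b_2/2$ for every node $j$.*

*Proof.* Fix $j$ and drop it from the notation. We first prove that

$$
c+b_2\ \le\ M_s+\beta\,(M_{s+1}-M_s)\qquad\text{for all } s\ge2. \tag{4}
$$

If $S_s$ is nonempty, apply Lemma 2 with $Y=S_s$, and let $p$ be the neighbor of $j$ on a shortest path from $j$ to $y^*$. Thus $l(p,y^*)=s-1$. If $S_s$ is empty, let $p$ be any neighbor of $j$.

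Let $P$ be the set of nodes whose distance from $p$ increases when the link $pj$ is deleted. For $w\in P$, every shortest path from $p$ to $w$ begins with this link, so $l(p,w)=l(j,w)+1$. Since $p$ keeps the link,

$$
c\le\sum_{w\in P}b_{l(j,w)+1}. \tag{5}
$$

**Nodes with $l(j,w)<s$.** These contribute at most $M_s-b_2$ to (5), because $p$ lies in $S_1$ but not in $P$.

**Nodes with $l(j,w)\ge s$.** Assign such a node $w\in P$ to a node $y\in S_s$ on a shortest path from $j$ to $w$. With $t=l(y,w)$, we have $l(p,w)=s+t+1$.

We claim that $l(y^*,w)\ge t+3$. If not, a shortest path from $p$ to $y^*$ followed by a shortest path from $y^*$ to $w$ has length at most $(s-1)+(t+2)=l(p,w)$. It is therefore a shortest path from $p$ to $w$. Its second node is at distance $s-2$ from $y^*$, so that node is not $j$. This contradicts $w\in P$.

By (3), the contribution of $w$ is $b_{s+t+1}\le(b_{s+1}/b_2)\,b_{t+2}$. By the claim and Lemma 2, the nodes assigned to one $y$ contribute at most $\beta b_{s+1}$. The total over $y\in S_s$ is at most $\beta b_{s+1}|S_s|=\beta(M_{s+1}-M_s)$. This proves (4).

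Now put $e_s=c+b_2-M_s$. Inequality (4) says that $e_{s+1}\le(1-1/\beta)e_s$. Since $e_2\le c$, we get $e_L\le c\exp(-(L-2)/\beta)\le b_2/2$. ∎

*Proof of Theorem 1.* Suppose (A) holds. Choose $J$ with $b_1+(1-\gamma)\sum_{r=2}^{J}b_r>c$, and let $l(i,j)=\ell\ge2J$. Counting in (2) only the first $J$ nodes of a shortest path from $j$ to $i$, the gain of $i$ from the link $ij$ is at least

$$
b_1+(1-\gamma)\sum_{r=2}^{J}b_r-J\,b_{\ell-J}-c .
$$

The same bound holds for $j$. It is positive once $\ell$ exceeds a constant, so stability bounds $\ell$.

If (A) fails, then (B) holds and $c\ge b_1$. Take $L$ from Lemma 3, and let $R$ be the least positive integer with $\delta^R<b_2/(2c+b_2)$. Suppose that $l(i,j)\ge2L+R$. A node $w$ with $r=l(j,w)<L$ has $l(i,w)\ge r+2+R$, so $b_{l(i,w)}\le\delta^Rb_{r+1}$. Hence

$$
\Gamma(i,j)\ge(1-\delta^R)M_L(j)\ge(1-\delta^R)(c+b_2/2)>c .
$$

Likewise $\Gamma(j,i)>c$, contradicting Lemma 1. So $D=2L+R$ works, and this is $O(c\log c)$ for fixed benefits. ∎

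### 3.2 Hubs and Excluded Topologies

*Proof of Theorem 2.* Take $D$ from Theorem 1 and put

$$
K=\Bigl\lceil\frac{c}{(1-\gamma)(b_2-b_3)}\Bigr\rceil,\qquad C=\sum_{r=0}^{D}(2K)^r,\qquad\varepsilon=\frac1{32C^2}.
$$

All three claims are trivial for $n\le C$, so assume $n>C$.

Call a set of $2K$ nodes with a common neighbor a *bundle*, and designate one such neighbor as its *head*. Take a maximal family of pairwise disjoint bundles, and let $U$ be their union. Heads may coincide and may lie in $U$.

**The bundles contain a constant fraction of the nodes.** By maximality, every node has fewer than $2K$ neighbors outside $U$. If $U$ were empty, this and the diameter bound would give $n\le C$. So $U$ is nonempty. The number of nodes at distance $r+1$ from $U$ is at most $2K$ times the number at distance $r$. Therefore

$$
|U|\ge n/C. \tag{6}
$$

**A node that dominates a head is close to half of its bundle.** Each neighbor of $j$ at distance at least three from $i$ contributes at least $b_2-b_3$ to $\Gamma(i,j)$. If $i$ dominates $j$, there are at most $K$ such neighbors. So at least $K$ nodes of any bundle headed by $j$ are within distance two of $i$.

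**Part (i).** Take two bundles $B,B'$ of the family, possibly equal. By Lemma 1, one head dominates the other, say the head of $B$. Then half the nodes of $B'$ are within distance three of every node of $B$. So at least half the pairs in $B\times B'$ are within distance three, and likewise for $B'\times B$. Summing and using (6) gives at least $n^2/(2C^2)$ ordered pairs.

**Part (ii).** Let $t=\min\{\Delta,\sqrt{2m}\}$. At most $t$ nodes have degree greater than $t$. If such nodes head at least half of the bundles, take them as $Z$. They are adjacent to at least $|U|/2$ nodes.

Otherwise, consider only the bundles whose heads have degree at most $t$. These form at least half of the family. By Lemma 1 and averaging, one of their heads, say $x$, dominates the heads of at least half of these bundles. So at least $|U|/8$ nodes are within distance two of $x$, and we take $Z$ to be the set of neighbors of $x$. In both cases (6) gives the claim.

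**Part (iii).** Let $W_r$ count the walks of length $r$. Every walk can be extended, so $W_0\le W_1\le W_2\le W_3$. The count in part (i) thus gives $4W_3\ge n^2/(2C^2)$.

Repeatedly remove a node of minimum degree, directing its remaining links away from it. Every node then has at most $\kappa$ out-neighbors. If $\sigma$ is the sum of the $\kappa$ largest degrees, then

$$
W_3=2\sum_{vw\in g}d_vd_w=2\sum_v d_v\sum_{w:\,v\to w}d_w\le4m\sigma .
$$

Hence $m\sigma\ge n^2/(32C^2)$. ∎

**Corollary 1.** *Fix admissible parameters, and let $H_n$ be connected networks on $n\to\infty$ nodes. In each of the following cases, $H_n$ is not stable for large $n$:*

*(a) $\Delta=o(\sqrt n)$;*

*(b) $m=O(n)$ and $\kappa\Delta=o(n)$;*

*(c) $m=O(n)$ and the $\lceil\sqrt n\rceil$ largest degrees sum to $o(n)$.*

*In case (c), for large $n$, every connected stable network on the same nodes differs from $H_n$ in more than $\varepsilon n/2$ links.*

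*Proof.* Cases (a) and (b) contradict Theorem 2(ii) and (iii). For (c), suppose a connected stable network differs from $H_n$ in at most $\varepsilon n/2$ links. It has $O(n)$ links, so its set $Z$ has $O(\sqrt n)$ nodes. Each altered link accounts for at most one neighbor of $Z$ outside $Z$. So in $H_n$ the degrees of $Z$ sum to at least $\varepsilon n/2-|Z|$, contradicting (c). ∎

Case (a) covers rings, grids, hypercubes and bounded-degree expanders. Case (b) covers trees and planar networks with $\Delta=o(n)$.

Case (c) covers power laws. Suppose the number of nodes of degree at least $d$ is $O(nd^{1-\tau})$, uniformly in $d$, for some $\tau>2$. With $a=1/(\tau-1)<1$, the $i$th largest degree is $O((n/i)^a)$. So $m=O(n)$, and the $\lceil\sqrt n\rceil$ largest degrees sum to $O(n^{(1+a)/2})=o(n)$.

**Remark 1.** Under (A), the proofs use stability only through inequality (2), which remains valid when some links cost less than $c$. So under (A), no scheme of link-specific subsidies avoids these conclusions.

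**Remark 2.** The assumption $b_r\to0$ cannot be dropped. Suppose $\gamma=0$, $b_r\to b_*>0$, and $b_1-b_*+2\sum_{r\ge2}(b_r-b_*)<c<b_1$. Then every path is stable: a new link brings less than $c$, and each existing link brings at least $b_1$.

### 3.3 Topologies That Attain the Bounds

**Theorem 3.** *For any benefits, any $\gamma$, and any $c\ge b_1-b_3$, there are arbitrarily large connected stable networks with $m=O(n)$ and $\Delta\le2\sqrt n$ in which only $O(n^{3/2})$ pairs are within distance two.*

So at these costs, distance three cannot be replaced by two in Theorem 2(i), and parts (ii) and (iii) are optimal up to constants.

*Proof.* Fix an integer $r\ge2$ with $(r-1)(b_2-b_3)\ge c$, and let $q\ge r$ be prime. Take $rq$ *hubs* $(s,x)$, with $s\in\{1,\dots,r\}$ and $x\in\mathbb Z_q$. Hubs with the same $s$ form a clique. Take also $q^2$ *members* $[y,z]$, with $y,z\in\mathbb Z_q$, and join $[y,z]$ to the hub $(s,y+sz)$ for each $s$.

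Every member has one neighbor in each clique. Two hubs in different cliques have exactly one common neighbor. We have $n=q^2+rq$, $\Delta=2q-1$, and $m\le3rn/2$. Each member shares a hub with only $r(q-1)$ other members, so $O(q^3)$ pairs are within distance two.

The network stays connected after the removal of any one node. So no rents are paid, before or after adding a link, and a node that deletes a link earns no rent afterwards. It therefore suffices to check stability for $\gamma=0$.

**No link is added.** A hub is within distance two of every node, so it gains $b_1-b_2-c<0$ from a new link. A member is within distance two of every hub and within distance three of every member. A link between two members thus shortens, for either end, only the distance to the other end. Each gains at most $b_1-b_3-c\le0$.

**No link is deleted.** In each case, at least $r-1$ nodes move from distance two to distance at least three from the deleting node.

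- A hub that drops a member moves away from that member's other $r-1$ hubs.
- A member that drops a hub moves away from the other $q-1$ hubs of its clique.
- A hub that drops a hub moves away from that hub's $q$ members.

The loss in benefits is at least $(r-1)(b_2-b_3)\ge c$. ∎

For $c<b_1-b_2$, only the complete network is stable. For $b_1-b_2\le c<b_1-b_3$, the degree bound is attained by the polarity graphs of [10]. These have $q^2+q+1$ nodes, degrees $q$ and $q+1$, diameter two, no 4-cycle, and no cut node. A new link gains each end $b_1-b_2-c\le0$. A deletion moves at least $q-2$ nodes from distance two to distance at least three. So these graphs are stable for large $q$.

We next show that the trade-off $\kappa\Delta=\Omega(n)$ can be realized by recursive formation.

**Theorem 4.** *Suppose $\gamma=0$ and*

$$
b_1+b_2+b_3-3b_4<c<\min\{b_1,\ b_1+2b_2-3b_3\}. \tag{7}
$$

*For every $\theta\in[1/2,1)$ there is an increasing fee $\varphi(d)=\Theta(d^{1/\theta})$ under which the network grows forever from a single node. Whatever the order of moves, the stable network reached with $n$ nodes is unique up to isomorphism, and it has*

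$$
m=O(n),\qquad\Delta=\Theta(n^{\theta}),\qquad\kappa=\Theta(n^{1-\theta}).
$$

*The process passes through a $k$-star for every $k\ge1$.*

The proof is in the Appendix. Condition (7) is open, and it holds for example when $(b_1,b_2,b_3,b_4)=(40,20,14,13)$ and $c=36$. It does not hold for geometric benefits.

### 3.4 Intuition Behind the Results

A link needs the consent of both ends, so of any two nodes, at least one has little to gain from the other. In a network of bounded diameter, a constant fraction of the nodes belong to bundles. Of any two heads, one must already be close to much of the other's bundle. Some head therefore reaches a constant fraction of the network in two steps, which requires degrees of order $\sqrt n$.

The entry fee decides where newcomers attach, but it cannot stop incumbents from linking. Under (7), a superlinear fee eventually diverts newcomers from the centers to a leaf. Once that leaf has three leaves of its own, the centers admit it to their clique. A quadratic fee brings the maximum degree down to order $\sqrt n$, and by Theorem 2 no fee can lower this order.

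The exact cost $c=b_1-b_3$ required for $k$-stars in [8] arises from centers with a single leaf. Our centers have at least three leaves when they link to each other, which is why an open set of costs works.

### 3.5 Connection to Efficiency

**Theorem 5.** *Fix admissible parameters with $c<b_1$ or $\gamma=0$. There is $\eta>0$ such that every sufficiently large connected stable network has total utility at least $\eta$ times that of an efficient network on the same nodes.*

*Proof.* Rents cancel in the total, so no network has total utility above $b_1n(n-1)$. If $c<b_1$, every ordered pair of distinct nodes contributes at least $\min\{b_1-c,b_D\}>0$, and we are done.

Now let $\gamma=0$. Fix a node $i$ and a link $e=ij$ that is not a bridge. Let $P_e$ be the set of nodes whose distance from $i$ increases when $e$ is deleted. It contains $j$ but not $i$. Since $g-e$ is connected, it has a link $yz$ with $y\notin P_e$ and $z\in P_e$.

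In $g-e$, node $y$ is within distance $D$ of $i$, and every node of $P_e$ is within distance $D-1$ of $j$. Going through $y$, $z$ and $j$, node $i$ reaches every node of $P_e$ in at most $3D$ steps. Stability then gives

$$
c\le\sum_{w\in P_e}\bigl(b_{l(i,w)}-b_{3D}\bigr).
$$

The sets $P_e$ for different links at $i$ are disjoint, because every shortest path from $i$ to a node of $P_e$ begins with $e$. So if $i$ lies on $f_i$ bridges, then $u_i\ge(n-1)b_{3D}-cf_i$. There are at most $n-1$ bridges. The total utility is therefore at least $(n-1)(nb_{3D}-2c)$. ∎

## 4 Discussion and Future Work

For fixed admissible parameters, self-interested linking puts a floor of order $\sqrt n$ under the maximum degree. The obstruction lies in stability itself. A different base graph does not remove it, and neither does settling for formation with high probability. For the sparse topologies of Corollary 1(c), it also survives $o(n)$ link alterations. Our constants are far from optimized, so these conclusions concern large networks.

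### 4.1 Future Work

With geometric benefits, the case left open has positive rents and a cost too high for (A). Theorems 1 and 2 still hold there for 3-connected networks, since no single alteration creates an essential node. We have not proved them for all networks in that range.

We also do not know the true dependence of $D$ and $\varepsilon$ on $c$. Finally, Theorem 3 gives decentralized stable networks for geometric benefits, but whether an entry fee can grow such networks from a single node remains open.

## Appendix: Proof of Theorem 4

Write $\mu=b_2-b_3$, $\nu=b_3-b_4$, and $\lambda=c-b_1+b_2$. Condition (7) says that

$$
c<b_1\qquad\text{and}\qquad2\mu+3\nu<\lambda<3\mu. \tag{8}
$$

A *loose $k$-star* is a clique of $k$ centers with at least three leaves attached to each, not necessarily in equal numbers. We may attach to it a *candidate*: a further node $v$ with $t\in\{1,2,3\}$ leaves of its own. The candidate is adjacent to exactly one center if $t<3$, and to at least one if $t=3$.

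**Lemma 4.** *Assume $\gamma=0$ and (8). A loose $k$-star is stable, and so is one with a candidate having $t<3$. If $t=3$, the improving moves are exactly the additions of missing links between the candidate and the centers.*

*Proof.* Call the centers and the candidate *inner* nodes. Any two inner nodes are within distance two.

**No link is deleted.** Deleting a bridge loses at least $b_1-c>0$. Every other link joins two inner nodes with at least three leaves each. Deleting it loses either end at least $b_1-b_2+3\mu-c=3\mu-\lambda>0$.

**No link is added at a leaf.** Let $y$ be a leaf, and let $x$ be a node not adjacent to $y$ but within distance two of its neighbor. Linking to $y$ shortens only the distance from $x$ to $y$, which was at most three. So $x$ gains at most $\mu-\lambda<0$.

This covers all pairs involving a leaf, except when $y$ is a leaf of $v$ and $x$ is a leaf of a center not adjacent to $v$. In that case the distance from $x$ to $y$ falls from 4 to 1, the distance to $v$ from 3 to 2, and the distances to at most two other leaves of $v$ from 4 to 3. No other distance from $x$ changes. So $x$ gains at most $2\mu+3\nu-\lambda<0$.

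**Links between the candidate and a center.** The center gains exactly $t\mu-\lambda$, which is negative for $t<3$ and positive for $t=3$. The candidate gains at least $3\mu-\lambda>0$. ∎

*Proof of Theorem 4.*

**The fee.** Put $F(0)=F(1)=0$ and

$$
F(d)=(d/\rho)^{1/\theta}-1\qquad(d\ge2).
$$

Choose $\rho\in(10,11)$ so that no $F(d)$ with $d\ge2$ is an integer. This excludes only countably many values of $\rho$. Define

$$
\varphi(d)=\mu d+\nu F(d).
$$

The fee is increasing, since $\nu<\mu$ by (8). On $d\ge2$, the function $F$ is strictly increasing, and it is negative exactly for $d\le10$. As $1<1/\theta\le2$,

$$
F(d)\le d^2/10\quad\text{and}\quad F(d)-F(d-1)\le d/5\qquad(d\ge3). \tag{9}
$$

**The newcomer's choice.** Every incumbent accepts a newcomer, because $c<b_1$. The second node enters for free. All later networks below have a leaf, and joining a leaf yields at least $b_1-c+b_2-\mu>0$. So entry never stops.

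A newcomer joining node $x$ of an $n$-node network obtains $b_1-c+(n-1)b_3-\nu\,\pi(x)$, where

$$
\pi(x)=F(d_x)+\sum_{w:\ l(x,w)\ge3}\frac{b_3-b_{l(x,w)+1}}{\nu}.
$$

It therefore minimizes $\pi$. Each node at distance three from $x$ adds one to $\pi(x)$, and each more distant node adds more than one.

In a star or loose $k$-star, a center $x$ has $\pi=F(d_x)$, and its leaves have $\pi=n-1-d_x$. Put $Q=n-1-\Delta$, and let $d_{\min}$ be the least degree of a center. We obtain the following rule.

> **(R)** If $F(d_{\min})<Q$, the newcomer joins a center of least degree. Otherwise it joins a leaf of a center of greatest degree.

Attaching a leaf never decreases $Q$.

**Checkpoints.** A *checkpoint* $(k,d)$ is a $k$-star whose centers all have degree $d$, such that

$$
d\ge11,\qquad k\le d/2,\qquad F(d-1)<Q<F(d).
$$

The first three nodes form a star. Stars are stable, because $c<b_1$ and $\lambda>0$, and they have $Q=0$. By (R), the star grows until its center has degree 11. This is the checkpoint $(1,11)$.

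We show that a checkpoint $(k,d)$ leads to a checkpoint $(k+1,d')$ with $d'>d$. Let $Q_0$ be its value of $Q$.

**A leaf becomes a center.** By (R), the next newcomer joins a leaf $v$, which becomes a candidate. Every center retains at least $d-k\ge3$ leaves.

While $v$ has $t\in\{1,2\}$ leaves, the network is stable by Lemma 4, and $\pi(v)=F(t+1)+Q_0<Q_0$. Every center has $\pi\ge F(d)>Q_0$. Every leaf has at least $Q_0$ nodes at distance three or more, so it has $\pi\ge Q_0$. Hence the next two newcomers also join $v$.

By Lemma 4, $v$ then links to all remaining centers, in any order, and nothing else changes. The result is a loose $(k+1)$-star with $Q\ge Q_0$. The old centers have degree $d$ or $d+1$, and $v$ has degree $k+3\le d$.

**The centers become balanced again.** Since $F(d-1)<Q_0$, rule (R) sends newcomers to $v$ until its degree is $d$. By then $d-k$ nodes have entered since the checkpoint, and $\Delta\le d+1$. So by (9),

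$$
Q\ge Q_0+d-k-1>F(d-1)+d/2-1\ge F(d).
$$

Newcomers therefore continue to join centers until all centers have degree $d+1$.

From here the process runs in rounds. If all centers have degree $e$ and $F(e)<Q$, the next $k+1$ newcomers raise all of them to degree $e+1$. At common degree $e$ we have $Q=k(e-k)$, which is linear in $e$, whereas $F$ is superlinear. So there is a first common degree $d'\ge d+1$ with $Q<F(d')$. At that point $F(d'-1)<Q$, because $Q$ has not decreased. Moreover,

$$
kd'/2\le k(d'-k)<F(d')\le d'^2/10 .
$$

Thus $k<d'/5$, and so $k+1\le d'/2$. We have reached the checkpoint $(k+1,d')$.

**Uniqueness.** Every tie faced by a newcomer is between nodes exchanged by an automorphism. Every adjustment phase ends in the same network regardless of order. So the stable network of each size is unique up to isomorphism.

**Growth rates.** At a checkpoint, $n=Q+d+1$ and $F(d-1)<Q<F(d)$, so $d=\Theta(n^\theta)$. Also $n=k(d-k+2)$ with $k\le d/2$, so $k=\Theta(n/d)=\Theta(n^{1-\theta})$.

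Since $k$ increases by one between consecutive checkpoints, their sizes differ by a bounded factor. No link is ever deleted, so $\Delta$, $\kappa$ and $m$ are nondecreasing, and it suffices to estimate them at checkpoints. There $\Delta=d$, $\kappa=\max\{k-1,1\}$, and $m=n-k+\binom k2$. The last quantity is $O(n)$ because $\theta\ge1/2$. ∎
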